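# Order-Preserving Renaming without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In strong order-preserving renaming, $n$ nodes replace their identities by distinct names in $[n]$ that appear in the same order. The existing Byzantine algorithms designed for this problem tolerate fewer than $n/3$ faults. We determine how many correct nodes a fast algorithm needs. We work in a synchronous complete network with ideal signatures. Nodes do not know each other's identities, but they know $n$ and a lower bound $h$ on the number of correct nodes.

Let $h\ge\delta n$ for any constant $\delta>0$. With shared randomness and a static adversary, we solve the problem with high probability in poly-logarithmic time. Correct nodes send $\tilde O(n)$ bits if link capacity is unbounded, and $\tilde O(n^{3/2})$ bits if a link carries $O(\log n)$ bits per round.

For every $h\ge2$, we give a deterministic algorithm with long messages that takes $O((n/h)\log n)$ rounds, although deterministic broadcast needs more than $n-h$ rounds. A private-coin variant uses short messages against a static adversary. Finally, if there are at least $2n$ possible identities, any algorithm with error below $1/n$ needs $\Omega(n/h)$ rounds. In that setting, poly-logarithmic time is achievable exactly when $h\ge n/\mathrm{polylog}(n)$.

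## 1 Introduction

*Renaming* [3] starts with $n$ nodes that hold distinct identities from $[N]$ and asks the correct ones to choose distinct names from a smaller range $[M]$. It is *strong* when $M=n$. It is *order-preserving* when a smaller identity always receives a smaller name.

We use the model of Bai, Fu, Wang, and Zheng [1]. The network is complete and synchronous, and $N\le n^{O(1)}$. A node knows $n$, $N$, and its own identity. It learns who is behind a link only by receiving a message on that link. Nodes also know a number $h\ge2$ such that at least $h$ nodes are correct. The remaining $f\le n-h$ nodes are Byzantine.

Signatures are ideal: they can be forwarded and verified by anyone, cannot be forged, and exist only for the $n$ identities in the system. A *word* is $O(\log N)$ bits and can hold a constant number of signed identities and numbers. *Narrow* links carry one word per round, as in [1], whereas *wide* links have unbounded capacity. We count the communication of correct nodes and do not restrict local computation.

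A *static* adversary fixes the identities, the wiring, and the faulty set before any random bit is drawn. Afterwards it sees all states and messages, including those of the current round. An *adaptive* adversary may also corrupt nodes during the execution.

For $f<(1/3-\delta)n$, the algorithms of [1] achieve strong order-preserving renaming in poly-logarithmic time. They use $\tilde O(n)$ bits with shared randomness. Without it they use $\tilde O(n+\min\{nf,T\})$ bits, where $T$ counts the messages of faulty nodes. In both algorithms, a node accepts its name on the majority verdict of a committee. Some older algorithms tolerate any number of faults [5, 6], but they do not preserve order.

This leads to our question: *how many correct nodes does fast order-preserving renaming need, and can its communication stay subquadratic when the correct nodes are a minority?*

### 1.1 Results and Contribution

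Write $\rho=n/h$. The notation $\tilde O$ hides factors polynomial in $\log n$, and $O^*$ hides factors polynomial in $\rho$ and $\log n$. The two coincide when $h\ge n/\mathrm{polylog}(n)$. "With high probability" (w.h.p.) means with probability at least $1-n^{-\beta}$, for any chosen constant $\beta$.

**Contribution I: Subquadratic renaming with shared randomness.** Fast broadcast protocols for a dishonest majority [10, 13] can be used to agree on the list of participants. Delivering that list to every node takes quadratic communication. We avoid this cost, even though a node has no majority that it can trust to check the list.

**Theorem 1.1.** *Let $2\le h\le n$. Assume shared randomness and a static adversary. There is an algorithm that w.h.p. solves strong order-preserving renaming in $O^*(1)$ rounds, using $O^*(n)$ bits with wide links and $O^*(n^{3/2})$ bits with narrow links.*

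In particular, $(1-\delta)n$ faults can be tolerated in poly-logarithmic time with $\tilde O(n)$ or $\tilde O(n^{3/2})$ bits, respectively. The first bound is within poly-logarithmic factors of the $\Omega(n)$ lower bound in [2].

**Contribution II: Fast renaming without shared randomness.** Deterministic broadcast needs $n-h+1$ rounds in the worst case [8]. Renaming can be exponentially faster.

**Theorem 1.2.** *Let $2\le h\le n$. Strong order-preserving renaming can be solved*

*(a) deterministically, with wide links and against an adaptive adversary, in $O(\rho\log n)$ rounds and $\tilde O(n^4)$ bits;*

*(b) w.h.p., with private coins and narrow links and against a static adversary, in $\tilde O(\rho^3)$ rounds and $\tilde O(\rho^2n^2)$ bits.*

**Contribution III: A lower bound on time.** The running time in Theorem 1.2(a) is optimal up to a factor $O(\log n)$, even among randomized algorithms with error below $1/n$.

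**Theorem 1.3.** *Let $h\ge2$, $n\ge2h+2$, $M\ge n$, and $N\ge M+n$. Consider an algorithm for order-preserving renaming into $[M]$, which may use wide links and shared randomness. In each of the following cases, some static adversary with at most $n-h$ faulty nodes makes it fail with probability at least $h/(2M)$:*

*(a) the algorithm stops within $n/(h+1)-1$ rounds;*

*(b) there are no signatures, and only the immediate sender of a message can be identified.*

For $M=n$ this probability is at least $1/n$. Together with Theorem 1.2(b), this gives the threshold.

**Corollary 1.4.** *Let $2n\le N\le n^{O(1)}$. Against a static adversary, strong order-preserving renaming with error below $1/n$ is possible in poly-logarithmic time if and only if $h\ge n/\mathrm{polylog}(n)$. This holds for either link type, with or without shared randomness.*

Our gain over [1] is in resilience. With narrow links and $f<(1/3-\delta)n$, the shared-randomness algorithm of [1] sends fewer bits than ours. For constant $\rho$, Theorem 1.2(b) matches the worst-case cost of the private-coin algorithm in [1], but it does not become cheaper when $f$ or $T$ is small. We do not know whether $\tilde O(n)$ bits suffice with narrow links and a dishonest majority.

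### 1.2 Related Work

**Renaming.** Table 1 lists the closest Byzantine results. For crash faults, Chaudhuri, Herlihy, and Tuttle [18] obtain strong renaming in logarithmic time by splitting intervals. Okun [7] also preserves order, using approximate agreement on ranks followed by rounding. Section 6.1 is a short-message variant of his idea. Okun, Barak, and Gafni [5] show that, without signatures and with unbounded identities, no fixed number of rounds suffices once about $n/3$ nodes are faulty.

| | Faults | Rounds | Bits | Order | Randomness |
|---|---|---|---|---|---|
| [4] | $<n/3$ | $\tilde O(n)$ | $\tilde O(n^3)$ | yes | none |
| [5] | $<n$ | $\tilde O(n)$ | $\tilde O(n^2)$ | no | none |
| [6] | $<n$ | $O(\log n)$ | $\tilde O(n^2)$ | no | private |
| [2] | $<(1/3-\delta)n$ | $\tilde O(f)$ | $\tilde O(n)$ | yes | shared |
| [1] | $<(1/3-\delta)n$ | $\tilde O(1)$ | $\tilde O(n)$ | yes | shared |
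| [1] | $<(1/3-\delta)n$ | $\tilde O(1)$ | $\tilde O(n+\min\{nf,T\})$ | yes | private |
| Thm 1.1, wide | $\le(1-\delta)n$ | $\tilde O(1)$ | $\tilde O(n)$ | yes | shared |
| Thm 1.1, narrow | $\le(1-\delta)n$ | $\tilde O(1)$ | $\tilde O(n^{3/2})$ | yes | shared |
| Thm 1.2(a), wide | $\le(1-\delta)n$ | $O(\log n)$ | $\tilde O(n^4)$ | yes | none |
| Thm 1.2(b), narrow | $\le(1-\delta)n$ | $\tilde O(1)$ | $\tilde O(n^2)$ | yes | private |

*Table 1: Strong Byzantine renaming. Earlier bounds are as reported in [1]. The first three rows use authentication or cryptographic models different from ours.*

**Broadcast with a dishonest majority.** Several of our tools come from this literature.

- Procedure Settle is the committee version, due to Chan, Pass, and Shi [10], of the Dolev–Strong protocol [8]. We add a graded admission rule.
- Spreading signed messages by random gossip follows [12, 13].
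- Our use of a trust graph follows Wan, Xiao, Shi, and Devadas [11]. We extend their technique to unknown participants and use it to check computations.
- Graded consistency with many grades, and the chain argument behind Theorem 1.3, appear in Garay, Katz, Koo, and Ostrovsky [9].

Alexandru et al. [14] obtain sublinear-round broadcast without a trusted dealer, using a common random string, zero-knowledge proofs, and time-lock puzzles. Theorem 1.2 needs none of these. Its proof simulates crash faults, in the tradition of Bazzi and Neiger [17].

**Data availability.** Civit, Emdin, and Guerraoui [15] give fast broadcast of long messages under a dishonest majority. They also show why a purely local availability test cannot simply be added to Dolev–Strong. In their setting every node receives the whole message. Al-Bassam, Sonnino, and Buterin [16] protect light nodes with fraud proofs and sampling, using hash functions and erasure codes. Our procedure Fetch uses only signatures, and its guarantee covers every correct node. The random pool, the checking of a leader's signed names, and forwarding through random relays are taken from [1].

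## 2 Technical Overview

**Why signatures help.** Call a signed identity a *card*. The following linear-time algorithm tolerates any number of faults. In round 1, each node sends its card to everyone. In each later round, it sends one card of a smaller identity that it has not sent before. When it has no such card, it stops and takes the number of cards sent as its name.

If $u<v$ are correct, then $u$ keeps $v$ supplied, so $v$ runs at least one round longer. Names are at most $n$ because only $n$ cards exist. The difficulty is to be fast.

**Renaming with shared randomness.** We sample a committee that contains at least one correct member, and every member proposes signed names. A proposal that violates the order is exposed by two of its names. A proposal that *omits* a correct node leaves no such evidence, since the accuser may be lying.

We therefore let all nodes witness the exchanges between members. A member $z$ sends its queries to a member $y$ through helpers, and a helper that gets no answer stops trusting $y$. The unanswered queries are then divided among the helpers that succeeded. In each iteration, either the queries or the helpers shrink by a constant factor. After $O(\log n)$ iterations, $z$ has every answer or no correct node trusts $y$. The load on a helper grows, but the total load stays $O(n)$. Numbered permits stop a faulty $z$ from inflating it.

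**Renaming without shared randomness.** Here we force faulty nodes to behave as if they could only crash. Each node keeps a shrinking graph of who still trusts whom, pruned so that all finite distances are $\tilde O(\rho)$. Every announced state must be explainable by some plausible set of received messages. Correct nodes differ by at most one grade on what is plausible. This lets them disconnect an implausible node one distance layer at a time, without ever separating two correct nodes.

## 3 Preliminary

We identify a node with its identity. Let $U$ be the set of all nodes and $H$ the set of correct ones. We write $\langle m\rangle_v$ for $m$ signed by $v$. Signed messages carry labels for their procedure, phase, and iteration, so they cannot be reused elsewhere. Malformed messages are ignored. "Everyone" includes the sender.

Let $C$ be a sufficiently large constant, and put
$$p=\min\{1,(C\ln n)/h\},\qquad \ell_0=2\lceil\log_2n\rceil+1.$$
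Each bad event below has probability $n^{-\Omega(C)}$, and there are polynomially many of them.

### 3.1 Posting Statements

**Lemma 3.1.** *If each ordered pair of correct nodes is an arc independently with probability $p$, then w.h.p. the resulting digraph on $H$ has diameter at most $\ell_0$.*

*Proof.* Assume $p<1$. Consider partitions $H=X\sqcup Y\sqcup Z$ with $x=\min\{|X|,|Z|\}\ge1$ and $|Y|\le x$. There are at most $n^{4x}$ of them for a given $x$. Each has no arc from $X$ to $Z$ with probability at most $e^{-pxh/3}=n^{-Cx/3}$. So w.h.p. every such partition has an arc from $X$ to $Z$.

Now let $X$ be a breadth-first ball, $Y$ its next layer, and $Z$ the rest. If $Z\ne\emptyset$, then $|Y|>\min\{|X|,|Z|\}$. Adding $Y$ therefore doubles the ball or halves its complement. Each can happen at most $\log_2n$ times. ∎

A *statement* is a signed word marked for publication. Nodes *post* statements in *steps*, each consisting of a fixed number of rounds. *Time $t$* is the end of step $t$.

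**Lemma 3.2.** *Suppose each correct node signs at most $k$ statements, for a known $k\ge1$, and statements are admitted from at most $s$ signers. Each correct $v$ can maintain sets $K_v^t$ of statements such that, for all $u,v\in H$:*

- *(K1) a statement posted by a correct node in step $t$ belongs to $K_v^t$;*
- *(K2) $K_u^t\subseteq K_v^{t+1}$;*
- *(K3) each statement in $K_v^t$ has an admitted signer in $U$, and a correct signer has really signed it by step $t$.*

*With narrow links and private coins, this holds w.h.p. against a static adversary. A step takes $O(k\rho\log^2n)$ rounds, and $O(nsk\rho\log n)$ words are sent in total. With wide links, it can be achieved deterministically with one round per step and $O(n^2sk)$ words.*

*Proof.* For each $w\in[N]$, each node selects each of its links independently with probability $p$. It stores the first $k+1$ distinct statements signed by $w$ and forwards each once on the links selected for $w$. A step consists of $\ell_0$ forwarding hops.

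The set $K_v^t$ contains the statements stored by time $t$. If $v$ has stored $k+1$ statements of $w$, it also counts *every possible* statement of $w$ as belonging to $K_v^t$. Such a $w$ is faulty, so (K3) holds.

Suppose $u$ selects its link to $v$ for $w$, with $u,v\in H$. After one hop, $v$ stores either everything of $w$ that $u$ stored, or $k+1$ statements of $w$. In both cases $v$ counts every statement of $w$ that $u$ counted. Lemma 3.1, applied for each $w\in U$, gives (K1) and (K2).

By Chernoff bounds, a node selects $O(\rho\log n)$ links for each signer in $U$, and selects each link for $O(\rho\log n)$ signers in $U$. This gives the costs. For the deterministic version, select all links and use one hop per step. ∎

### 3.2 Ladders

A *ladder of height $g$* consists of sets $Y_v^0,\dots,Y_v^g$ at each correct node $v$, such that
$$Y_u^i\subseteq Y_v^{i+1}\qquad\text{for all }u,v\in H\text{ and }0\le i<g.$$
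One can read $Y_v^i$ as the objects that $v$ accepts at leniency $i$. Both algorithms express their local tests as ladders.

## 4 Renaming Algorithm with Shared Random Bits

**The committee.** The shared random bits place each identity of $[N]$ in a pool with probability $p$. Nodes in the pool are *members*. W.h.p. some member is correct and there are at most $c=\lceil2C\rho\ln n\rceil$ members. Set $g=2c+2$. Only statements signed by members are admitted for posting.

Every member greets everyone. Every node sends its card to the members that greeted it. A node may *drop* a member, and this is permanent. A member that did not greet it counts as dropped from the start.

A label or offer that mentions a member must be accompanied by some signature of that member. Hence only $c$ pool identities can ever be mentioned in this way.

**The Settle procedure.** The input is a ladder of height $g$ whose elements are members. The procedure starts at a time $t$. For $0\le i\le g$, call $w$ *ripe for $v$ at $i$* if $w\in Y_v^i$ and $K_v^{t+i}$ contains $\langle\mathrm{OK},w\rangle$ from at least $\lfloor i/2\rfloor$ members.

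1. A member posts $\langle\mathrm{OK},w\rangle$ in step $t+i+1$, where $i$ is the first odd index at which $w$ is ripe for it.
2. A node outputs all $w$ that were ripe for it at some even index.

**The Fetch procedure.** An instance Fetch$(z,y)$ involves two members and a notion of valid query and valid answer. Each query or answer is one word, and anyone can check its validity. We require that a correct $z$ starts with at most $n$ valid queries, and that a correct $y$ can answer every valid query.

Initially all queries are *open*, and the *helpers* of $z$ are the nodes that sent it their cards. There are $\lceil7\ln n\rceil+1$ iterations of the following steps. Member $z$ stays idle once it has no open query or no helper.

1. Member $z$ numbers its helpers $1,\dots,B$. It sends the $i$-th helper $u$ the *permit* $\langle B,i,u\rangle_z$. A permit is well formed if $1\le i\le B\le n$.
2. A node that has not dropped $y$ and receives a permit naming it keeps one such permit. It shows the permit to all members that greeted it. Members record permits shown by the nodes they name.
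3. Two permits *clash* if they have different values of $B$, or give the same $i$ to different nodes. A member that recorded a clashing pair sends one such pair to everyone. A node that showed a permit and receives no clashing pair is *active*, with quota $q=\lceil n/B\rceil$.
4. If $a$ queries are open, $z$ sends $\lceil a/B\rceil$ of them to each helper, going through the open queries cyclically.
5. Each active node passes its valid queries, up to $q$ of them, to $y$. Unless $y$ recorded a clash, it answers up to $q$ valid queries from each recorded permit holder.
6. An active node that lacks a valid answer to a query it passed drops $y$. Otherwise it returns the answers to $z$.
7. Member $z$ closes the answered queries and removes each helper that did not return all its answers.

**Narrow links.** Steps 4–6 contain four *bulk transfers*. Each is between a member $x\in\{z,y\}$ and at most $B$ nodes, with at most $q$ words per node. Wide links carry them directly. If $h\le C\sqrt n\ln n$, then $n=O^*(1)$, and narrow links can also carry them directly.

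Otherwise, a second shared pool selects *hubs* with probability $C\sqrt n(\ln n)/h$. At the outset, hubs greet everyone and everyone replies to them. In an iteration with $B\le\sqrt n$, active nodes also greet everyone.

Let $\kappa=\lceil C\rho^2\ln n\rceil$. For each of its at most $B$ partners $u$ and each *slot* $j\in[q]$, member $x$ draws $\kappa$ independent routes
$$x\to r\to m\to u.$$
The relay $r$ is uniform among the nodes that sent $x$ their cards. If $B>\sqrt n$, the middle node $m$ is uniform among the hubs that greeted $x$. Otherwise $m=u$. Hops from a node to itself are skipped.

Member $x$ sends a signed, numbered description of each route along that route. A node accepts the route only once and only from the named predecessor, subject to three rules:

- For each hop, it accepts at most $4\rho\kappa$ routes on any one incoming or outgoing link.
- It serves as a middle node only if it is a hub, or is active with $B\le\sqrt n$.
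- It accepts the last hop only from a hub.

In a transfer, the sender signs the $j$-th word together with $(u,j)$. It sends this along all routes of that slot, in the required direction. A route carries one word per transfer.

**Distributing names.** Let $L_z^0$ be the set of nodes that sent their cards to member $z$.

1. *Registration.* In phase $j=1,\dots,g+1$, run Fetch$(z,y)$ in parallel for all pairs of members. A valid query is the card of a node $x$, and its answer is the *receipt* $\langle\mathrm{RCPT},j,x\rangle_y$. Member $z$ asks about every $x\in L_z^{j-1}$. Member $y$ forms $L_y^j$ by adding to $L_y^{j-1}$ the nodes for which it issued receipts. So that $z$ knows which members to ask, every node first forwards the signed greetings it received to all members that greeted it.

2. *Proposal.* Each member $w$ signs $\langle\mathrm{NAME},x,r\rangle_w$ for every $x\in L_w^{g+1}$, where $r$ is the rank of $x$ in that set. Any word of this form with $r\in[n]$ is a *$w$-name* for $x$.

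3. *Delivery.* In phase $i=0,\dots,g$, put $j=g+1-i$.
   - A member $y$ that holds $w$-names for all of $L_y^j$ sends $\langle\mathrm{OFFER},i,w\rangle_y$ to everyone. Nodes forward these offers to all members that greeted them.
   - For each offer it holds, $z$ runs an instance of Fetch$(z,y)$. A valid query is that offer together with a receipt $\langle\mathrm{RCPT},j,x\rangle_y$, and its answer is a $w$-name for $x$. Member $z$ asks about each $x\in L_z^{j-1}$ for which it has this receipt.
   - At the end of the phase, node $v$ puts $w$ in $Y_v^i$ if it forwarded a phase-$i$ offer of $w$ signed by a member that it has not dropped.

4. *Selection.* Run Settle on the sets $Y_v^i$ and call the output $E$. For each $w\in E$, each member $z$ sends each node in $L_z^0$ a $w$-name for that node. A node keeps one $w$-name for itself and reports it to all members that greeted it.

5. *Validation.* Two $w$-names $(x,r)$ and $(x',r')$ with $x<x'$ and $r\ge r'$ count as a signature of $w$ on the statement GUILTY. A member that has received such a pair posts this statement in the next step, say step $t$. Run Settle from time $t$ on the sets
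$$\{w\in E:\langle\mathrm{GUILTY}\rangle_w\in K_v^{t+i}\},\qquad 0\le i\le g,$$
and call the output $E'$. Each node adopts the name it kept for the smallest $w\in E\setminus E'$.

## 5 Analysis for the Algorithm with Shared Randomness

We assume that there are at most $c$ members, that one of them is correct, and that Lemma 3.2 holds with $k=2c$ and $s=c$. All of this holds w.h.p.

**Lemma 5.1.** *Suppose the input of Settle is a ladder, and each $v$ knows $Y_v^i$ by time $t+i$. Then all correct nodes output the same set $E$, and $Y_v^0\subseteq E\subseteq Y_v^g$ for every $v\in H$.*

*Proof.* The inclusions follow from the definition of ripeness. For agreement, suppose $w$ is ripe for a correct node at $2r$. Then $r\le c$, so $2r+2\le g$. Let $z$ be a correct member. By (K2) and the ladder property, $w$ is ripe for $z$ at $2r+1$.

Let $2r'+1\le2r+1$ be the first odd index at which $w$ is ripe for $z$. At that point $z$ counts at least $r'$ endorsements, and by (K3) none is its own. It then posts its own. So $w$ is ripe for every correct node at $2r'+2$. ∎

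The next lemma turns an omission observed by one correct member into an omission observed by all correct nodes.

**Lemma 5.2.** *With wide links, Fetch$(z,y)$ has the following properties.*

*(a) If $y$ is correct, no correct node drops it.*

*(b) If $z$ is correct, then at the end either all its queries are answered or every correct node has dropped $y$.*

*(c) In each iteration, the active correct nodes have the same $B$, and there are at most $B$ of them. Correct nodes send $O(cn)$ words in the iteration.*

*Proof.* (a) Let $u$ be correct and active. Then $y$ recorded the permit of $u$. It recorded no clash, since it would have told $u$. So $y$ uses the same quota as $u$ and answers everything that $u$ passes to it.

(b) A correct $z$ signs no clashing permits. A correct helper is therefore removed only if it has dropped $y$. Initially all correct nodes are helpers, so it suffices to show that the open queries or the helpers run out.

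Consider an iteration with $a,B\ge1$, and put $d=\lceil a/B\rceil$. Each query occupies at most $\lceil Bd/a\rceil\le2Bd/a$ of the $Bd$ assigned positions. If at least $B/2$ helpers return all their answers, then at least
$$\frac{Bd/2}{2Bd/a}=\frac a4$$
queries are closed. Otherwise more than half of the helpers are removed. In both cases $aB$ falls to at most $3/4$ of its value. It starts at no more than $n^2$, so it is zero after $\lceil7\ln n\rceil+1$ iterations.

(c) A correct member records the permits shown by all correct nodes. If two of these clash, no correct node is active. Otherwise they have a common $B$ and distinct numbers in $[B]$. Active correct nodes then send at most $B\lceil n/B\rceil\le2n$ words per bulk transfer. The same bound applies to a correct $z$ and to a correct $y$. Steps 1–3 cost $O(cn)$ words. ∎

**Lemma 5.3.** *With narrow links, w.h.p. every bulk transfer between a correct member and an active correct node is delivered intact. Consequently, Lemma 5.2(a) and (b) still hold. An iteration takes $O^*(1)$ rounds and $O^*(n^{3/2})$ words.*

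*Proof.* Only the case with hubs needs proof. W.h.p. there are at most $2C\rho\sqrt n\ln n$ hubs, of which at least $\frac C2\sqrt n\ln n\ge\sqrt n$ are correct.

Let $x$ and its partner $u$ be correct. A relay is correct with probability at least $1/\rho$. Independently, a middle node is correct with probability at least $1/(4\rho)$. So a slot has no entirely correct route with probability at most $e^{-\kappa/(4\rho^2)}\le n^{-C/4}$.

A correct $x$ draws at most $2n\kappa$ routes. The expected number through a given relay is at most $2\rho\kappa$, which bounds the expected link load on the first two hops. A third hop occurs only if $B>\sqrt n$, and its expected link load is at most $q\kappa/\sqrt n\le2\kappa$. By Chernoff bounds, no load exceeds $4\rho\kappa$.

Faulty nodes cannot add routes signed by $x$. Thus every entirely correct route to an active node is accepted and delivers its word. Signatures prevent any other word from being taken for that slot.

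The following cost bounds hold even if $x$ is faulty. The link limits give $O^*(1)$ rounds. A correct relay carries $O^*(1)$ routes, since they all arrive on its link from $x$. A correct middle node carries $O^*(n)$ routes. There are $O^*(\sqrt n)$ correct middle nodes, by the count in Lemma 5.2(c), which depends only on steps 1–3. A correct endpoint accepts $O^*(\sqrt n)$ last hops. Finally, at most $\sqrt n$ active correct nodes greet everyone. ∎

We now show that the delivery phases produce a ladder, and that every proposal on it covers all correct nodes.

**Lemma 5.4.** *The sets $Y_v^i$ form a ladder, and each $Y_v^0$ contains every correct member. If $w\in Y_u^i$ for some $u\in H$, then after delivery phase $i$ every correct member $z$ holds $w$-names for all of $L_z^{g-i}$, a set that contains $H$.*

*Proof.* We start with the last assertion. Put $j=g+1-i$. Node $u$ forwarded an offer of $w$ signed by a member $y$ that it has not dropped by the end of delivery phase $i$.

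Since $y$ greeted $u$, member $z$ learned of $y$ before registration. Since $u$ did not drop $y$ in registration phase $j$, Lemma 5.2(b) shows that $z$ obtained receipts from $y$ for all of $L_z^{j-1}$. Member $z$ also received the offer from $u$. It therefore asked $y$ for $w$-names for all of $L_z^{j-1}$. By Lemma 5.2(b) again, it obtained them. Also $L_z^{j-1}=L_z^{g-i}\supseteq L_z^0\supseteq H$.

Next, no correct node drops a correct member $y$. During registration, $y$ can always sign a receipt. During delivery, a valid query proves that $x\in L_y^j$ and that $y$ made the offer, so $y$ holds the answer. Lemma 5.2(a) applies in both cases.

Now let $w\in Y_u^i$ with $i<g$. By the last assertion, a correct member offers $w$ in phase $i+1$. No correct node drops that member, so $w\in Y_v^{i+1}$ for every $v\in H$. Finally, each correct member offers its own proposal in phase 0. ∎

*Proof of Theorem 1.1.* By Lemmas 5.1 and 5.4, all correct nodes obtain the same $E$, and it contains every correct member. For every $w\in E$, each correct node receives a $w$-name for itself.

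The input of the second Settle call is a ladder by (K2), so $E'$ is also common. A correct member signs no violating pair, so by (K3) it is not in $E'$. Hence $E\setminus E'$ is nonempty, and all correct nodes choose the same $w$.

Suppose the $w$-names kept by two correct nodes were equal or out of order. A correct member would receive both and post GUILTY in step $t$. By (K1) and Lemma 5.1, this would put $w$ in $E'$. So the adopted names are strictly increasing on $H$, and they lie in $[n]$.

There are $2g+2$ phases, each with at most $c^3$ instances of Fetch. Lemmas 5.2(c) and 5.3 bound their total cost by $O^*(1)$ rounds and either $O^*(n)$ or $O^*(n^{3/2})$ words. With narrow links, introducing the hubs costs $O^*(n^{3/2})$ words. Posting costs $O^*(n)$ words and $O^*(1)$ rounds by Lemma 3.2. Everything else uses $O^*(1)$ words on each link incident to a member. ∎

## 6 Renaming Algorithm without Shared Random Bits

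### 6.1 An Algorithm for Crash Faults

A *crash algorithm* is a sequence of functions $F_1,\dots,F_R$. A *run* consists of sets $U\supseteq V_0\supseteq\dots\supseteq V_R$ and a state $s_i(w)$ for each $w\in V_i$. Initial states are empty. For $i\ge1$ and $w\in V_i$,
$$s_i(w)=F_i\big(w,\{(x,s_{i-1}(x)):x\in X\}\big)\quad\text{for some }V_i\subseteq X\subseteq V_{i-1}.\tag{1}$$
The set $X$ may depend on $w$. It represents the nodes that $w$ hears from while $V_{i-1}\setminus V_i$ crashes.

Write each identity minus one as a string of $\lambda=\lceil\log_2N\rceil$ bits. Let $w_j$ be the $j$-th bit for $w$, and let $[\sigma]$ be the set of identities with prefix $\sigma$. The state of $w$ consists of numbers $c_1(w),\dots,c_\lambda(w)$.

1. In round $j=1,\dots,\lambda$, node $w$ sets $c_j(w)=|X\cap[w_1\cdots w_{j-1}0]|$.
2. There follow $\lceil\log_2(2\lambda n^2)\rceil$ rounds of averaging. In each, and for every $j$, node $w$ looks at the values $c_j(x)$ with $x\in X\cap[w_1\cdots w_{j-1}]$. It replaces $c_j(w)$ by the midpoint of their minimum and maximum.
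3. With $P(w)=\sum_{j:w_j=1}c_j(w)$ and $\theta=1-\frac1{2n}$, the name of $w$ is $1+\lfloor P(w)/\theta\rfloor$.

Thus $R=O(\log n)$, and each $c_j$ fits in a word.

### 6.2 Simulating Crash Faults

Every node first greets everyone and chooses a list of the nodes that greeted it. In the deterministic version, the list contains all of them and $\ell=1$. In the private-coin version, each is included independently with probability $p$, and $\ell=\ell_0$. Set
$$D=(2\ell+1)\lfloor\rho\rfloor,\qquad\tau=R(2D+4).$$
Steps are numbered $-\tau,\dots,\tau$. In step $-\tau$, node $v$ posts $\langle\mathrm{LINK},x\rangle_v$ for each $x$ on its list. Later it may post $\langle\mathrm{CUT},x\rangle_v$ for such an $x$.

States are posted word by word. A signer *equivocates* in a set of statements if that set contains two different values of the same word of its state for the same round.

**The trust graph.** For $0\le t\le\tau$, node $v$ builds a digraph on the identities that do not equivocate in $K_v^t$. It has an arc $w\to x$ when
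$$\langle\mathrm{LINK},x\rangle_w\in K_v^{-t}\quad\text{and}\quad\langle\mathrm{CUT},x\rangle_w\notin K_v^t.$$
The deadline for LINK statements moves backward as $t$ grows. This keeps the graph shrinking even though participants may reveal themselves late.

Two vertices are *near* if each reaches the other by a path of at most $\ell$ arcs. Node $v$ repeatedly deletes any vertex that is near fewer than $h$ vertices, counting itself. Call the remaining graph $G_v^t$, and let $A_v^t$ be the set of vertices reachable from $v$ in it.

**The Exclude procedure.** The input is a ladder of height $D$ on identities. The procedure starts at a time $t$, and $v$ must know $Y_v^r$ by time $t+r$.

For $r=1,\dots,D$, node $v$ examines each of its arcs $v\to x$ in $G_v^{t+r}$. If $x$ reaches a vertex outside $Y_v^r$ within $r-1$ arcs, then $v$ posts $\langle\mathrm{CUT},x\rangle_v$ in step $t+r+1$.

**One simulated round.** Round $i$ starts at time $a=(i-1)(2D+4)$. Put $t=a+D+1$ and $e=a+2D+3$.

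1. At time $t$, node $v$ applies $F_i$ to the recorded round-$(i-1)$ states of $A_v^t$. It posts the result in step $t+1$.
2. For $0\le r\le D$, it puts $w$ in $Y_v^r$ if $K_v^{t+1+r}$ contains a round-$i$ state signed by $w$ that $F_i$ would give to $w$ from the recorded states of some set $X\ni w$ with
$$A_v^{t+1+r}\subseteq X\subseteq A_v^{t-1-r}.\tag{2}$$
3. The nodes run Exclude on these sets from time $t+1$.
4. At time $e$, node $v$ records the round-$i$ state in $K_v^e$ of each $w\in A_v^e$.

After round $R$, each node outputs the name given by its own state.

## 7 Analysis for the Algorithm without Shared Randomness

### 7.1 Correctness of the crash algorithm

**Lemma 7.1.** *In every run, the names of $V_R$ lie in $[n]$ and are strictly increasing in the identities.*

*Proof.* Fix $j$ and a prefix $\sigma$ of length $j-1$. Every initial value of $c_j$ at a node in $[\sigma]$ satisfies
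$$|V_j\cap[\sigma0]|\le c_j\le|V_{j-1}\cap[\sigma0]|.\tag{3}$$
Taking midpoints preserves (3).

Two nodes of $[\sigma]$ that survive an averaging round both see each other's values. The intervals whose midpoints they take therefore intersect, so the spread of $c_j$ on $[\sigma]$ at least halves. The final spread is at most $1/(2\lambda n)$.

For $w\in V_R$, let $P_{>j}(w)$ be the part of $P(w)$ with indices above $j$. The sets $[w_1\cdots w_{i-1}0]$ with $i>j$ and $w_i=1$ are disjoint, lie in $[w_1\cdots w_j]$, and exclude $w$. Since $V_{i-1}\subseteq V_j$, inequality (3) gives
$$P_{>j}(w)\le|V_j\cap[w_1\cdots w_j]|-1.\tag{4}$$
For $j=0$, this yields $0\le P(w)\le n-1<n\theta$. So the names lie in $[n]$.

Let $u<v$ in $V_R$ first differ at bit $j$. By (3) and (4), $c_j(v)\ge P_{>j}(u)+1$. The terms of $P(u)$ and $P(v)$ with indices below $j$ differ by at most $1/(2n)$ in total. Hence $P(v)-P(u)\ge\theta$, and $v$ gets the larger name. ∎

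### 7.2 Correctness of the simulation

We assume (K1)–(K3), and that the lists induce a digraph of diameter at most $\ell$ on $H$. This always holds in the deterministic version. In the private-coin version, it holds w.h.p. by Lemmas 3.1 and 3.2.

**Lemma 7.2.** *For all $u,v\in H$:*

*(a) $G_v^{t+1}$ is a subgraph of $G_u^t$;*

*(b) all vertices of $G_v^t$ lie in $U$, and all finite distances in it are less than $D$;*

*(c) as long as no correct node has cut an arc to a correct node, $H\subseteq A_v^{t+1}\subseteq A_u^t$.*

*Proof.* (a) By (K2), $K_v^{-t-1}\subseteq K_u^{-t}$ and $K_u^t\subseteq K_v^{t+1}$. So the inclusion holds before the deletions. The deletions leave the largest induced subgraph in which every vertex is near at least $h$ vertices, and this operation preserves inclusion.

(b) Since $h\ge2$, a remaining vertex has an outgoing arc, so it lies in $U$ by (K3). On a shortest path, take the vertices at positions $0,2\ell+1,2(2\ell+1),\dots$. No vertex is near two of them, since that would shorten the path. There are thus at most $\lfloor\rho\rfloor$ such positions, and the path has length less than $D$.

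(c) Correct nodes do not equivocate, and the arcs among them are all present. They are pairwise near through correct nodes, so none is deleted. Anything that $v$ reaches in $G_v^{t+1}$ it also reaches in $G_u^t$, where $u$ reaches $v$. ∎

**Lemma 7.3.** *Suppose Exclude starts at time $t$ on a ladder with $H\subseteq Y_v^0$ for all $v\in H$. Then no correct node cuts an arc to a correct node during the procedure, and $A_v^{t+D+1}\subseteq Y_v^D$ for all $v\in H$.*

*Proof.* We claim that for $u,v\in H$ and $0\le r\le D$,
$$w\notin Y_u^r\ \Longrightarrow\ \operatorname{dist}(u,w)>r\ \text{ in }G_v^{t+r+1}.\tag{5}$$
Since $u\in Y_u^r$, we have $w\ne u$, which settles $r=0$. For $r\ge1$, suppose there is a path of length at most $r$ from $u$ to $w$, with first arc $u\to x$. By Lemma 7.2(a), it is also a path in $G_u^{t+r}$. So $u$ cut that arc in step $t+r+1$. By (K1), the arc is absent from $G_v^{t+r+1}$, a contradiction.

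Suppose a correct $v$ cuts its arc to a correct $x$ at index $r$. Then some $w\notin Y_v^r$ is within distance $r-1$ of $x$ in $G_v^{t+r}$. The ladder property gives $w\notin Y_x^{r-1}$, which contradicts (5) for $x$ at index $r-1$.

Finally, apply (5) with $u=v$ and $r=D$. By Lemma 7.2(b), no vertex outside $Y_v^D$ is reachable from $v$. ∎

**Lemma 7.4.** *Every execution of the simulation yields a run of the crash algorithm with $H\subseteq V_R$, in which each correct node has the states that it computed.*

*Proof.* Put $V_i=\bigcup_{v\in H}A_v^{i(2D+4)}$. We prove by induction on $i$ that, through round $i$:

- no arc between correct nodes has been cut;
- all correct nodes have recorded the same state $s_i(w)$ for each $w\in V_i$;
- these states satisfy (1).

For $i=0$, the states are empty and nothing has been cut. Consider round $i$, with $a,t,e$ as in Section 6.2. Every set $X$ in (2) lies in $A_v^a\subseteq V_{i-1}$. So all correct nodes evaluate $F_i$ on $X$ in the same way.

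A correct $w$ belongs to $Y_v^0$, with witness $X=A_w^t$, because $A_v^{t+1}\subseteq A_w^t\subseteq A_v^{t-1}$. If $X$ witnesses $w\in Y_u^r$ with $r<D$, then
$$A_v^{t+2+r}\subseteq A_u^{t+1+r}\subseteq X\subseteq A_u^{t-1-r}\subseteq A_v^{t-2-r}.$$
The signed state reaches $v$ by (K2), so $w\in Y_v^{r+1}$.

These inclusions use Lemma 7.2(c), which needs the arcs between correct nodes to be intact. There is no circularity. A cut at index $r$ is posted in step $t+r+2$. The argument of Lemma 7.3 that rules it out needs only the sets $Y^0,\dots,Y^r$, which are determined by time $t+r+1$. Hence there is no first cut between correct nodes. The sets form a ladder, and Lemma 7.3 gives $A_v^e\subseteq Y_v^D$.

Now let $w\in V_i$, say $w\in A_u^{e+1}$. For every correct $v$, we have $w\in A_v^e\subseteq Y_v^D$, so $K_v^e$ contains a round-$i$ state of $w$. All these states belong to $K_u^{e+1}$, in which $w$ does not equivocate. They are therefore equal. A witness for $w\in Y_v^D$ satisfies
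$$V_i\subseteq A_v^{t+1+D}\subseteq X\subseteq A_v^a\subseteq V_{i-1},$$
which gives (1). Lemma 7.2(c) gives $H\subseteq V_i$. By (K3), the recorded state of a correct node is the one it computed. ∎

### 7.3 Proof of main theorem

*Proof of Theorem 1.2.* Correctness follows from Lemmas 7.1 and 7.4. The algorithm uses one round of greetings and $2\tau+1=O(\ell\rho\log n)$ steps.

For (a), we have $\ell=1$, and a step is one round. A correct node signs $k=2n+O(\log^2n)$ statements, so Lemma 3.2 gives $O(n^4)$ words. No randomness is used. The proof therefore covers an adaptive adversary, with $H$ the set of nodes that are never corrupted.

For (b), all lists have size $O(\rho\log n)$ w.h.p., so $k=O(\rho\log n+\log^2n)$. By Lemma 3.2, each of the $\tilde O(\rho)$ steps takes $\tilde O(\rho^2)$ rounds, and $\tilde O(\rho^2n^2)$ words are sent in total. ∎

## 8 Lower Bound

*Proof of Theorem 1.3.* Let $b=\lceil h/2\rceil$ and $m=\lfloor M/b\rfloor+1$. Then $4b\le n$ and $M<mb\le N$. Split the identities $1,\dots,mb$ into consecutive blocks $Z_1,\dots,Z_m$ of size $b$.

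Consider an imaginary system with one process for each of these identities. Every process runs the algorithm with parameters $n$ and $h$, with the same shared random string and with its own private coins. Of its $n-1$ links, at most $3b-1$ are wired to the other processes of its own block and of the adjacent blocks. Its other links are silent.

Say that index $i$ *fails* unless all processes of $Z_i\cup Z_{i+1}$ output names in $[M]$ that increase strictly with their identities. If no index failed, there would be $mb>M$ distinct names in $[M]$. So some index fails in every outcome, and some fixed $i$ fails with probability at least
$$\frac1{m-1}\ge\frac bM\ge\frac h{2M}.$$
It remains to reproduce the views of $Z_i\cup Z_{i+1}$ in a real system where these $2b\ge h$ nodes are the correct ones.

(a) Let $R=\lfloor n/(h+1)\rfloor-1\ge1$. Include every block within distance $R$ of the pair $Z_i,Z_{i+1}$. This uses at most $(2R+2)b\le n$ nodes. Add silent faulty nodes to reach exactly $n$. Keep the imaginary wiring among the included blocks, and wire the remaining links arbitrarily.

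Faulty nodes in the included blocks run the algorithm, but neither send nor listen on the remaining links. They need no forged signatures. Couple the random bits of the two systems by identity. By induction on $r$, a block at distance $d$ from the pair has the same state in both systems after round $r$ whenever $d+r\le R$. So the correct nodes have the same outputs in both systems.

(b) Include only those of $Z_{i-1},\dots,Z_{i+2}$ that exist, and again pad to $n$ nodes. The adversary runs all other blocks internally, which it can do because there are no signatures. The faulty neighbors of the correct nodes send exactly what they would send in the imaginary system. The views of the correct nodes then agree with the imaginary ones in every round. ∎
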